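# A SHORT CONVERGENCE PROOF FOR THE PAHSS-PTS METHODS FOR NONSINGULAR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Li and Ma for the PAHSS-PTS iterative methods, applied to saddle point problems with a symmetric positive definite leading block, a constraint block of full column rank and a zero (2,2) block. Eliminating the first unknown leaves a three-term recurrence, and completing a square shows that its solutions tend to zero. The convergence argument needs neither the eigenvalues of the iteration matrix nor a root location criterion. It also removes one of the three original parameter conditions and weakens another. For positive parameters and a symmetric positive definite preconditioner, the two resulting conditions are necessary and sufficient for convergence from every initial guess.

**Keywords** Saddle point problems, PAHSS-PTS alternating splitting, three-term recurrence, energy identity, convergence analysis.

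**MSC(2010)** 65F10, 65F08, 65F50.

## 1. Introduction

We are concerned with the saddle point problem

$$\begin{pmatrix} A & B \\ B^\top & O \end{pmatrix}\begin{pmatrix} x \\ y \end{pmatrix}=\begin{pmatrix} f \\ g \end{pmatrix}, \tag{1.1}$$

in which $A\in R^{m\times m}$ is symmetric positive definite, $B\in R^{m\times n}$ has rank $n$, $f\in R^m$ and $g\in R^n$. Such a system has exactly one solution. Its sources include incompressible flow, mixed finite elements and constrained optimization; see the survey [4].

Among the splitting iterations for (1.1) are the SOR-like method of Golub, Wu and Yuan [7], the GSOR method of Bai, Parlett and Wang [3], and the preconditioned and accelerated Hermitian and skew-Hermitian splitting methods [1, 2]. Li and Ma [8] alternated a preconditioned accelerated Hermitian and skew-Hermitian (PAHSS) half-step with a preconditioned triangular splitting (PTS) half-step. The resulting PAHSS-PTS methods depend on parameters $\omega,\tau>0$ and a symmetric positive definite matrix $Q\in R^{n\times n}$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of

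$$G=Q^{-1}B^\top A^{-1}B .$$

The main result of Li and Ma [8, Theorem 3.1] gives convergence under the conditions

(a) $2\tau\omega+\tau-\omega\mu_{\max}>0$;

(b) $\displaystyle \mu_{\max}<\frac{4\tau\omega(1+\omega)+\tau^2\omega(4+3\omega)+2\tau(1+\tau)}{3\tau\omega+2\tau+1}$;

(c) $\displaystyle \mu_{\min}>\frac{\tau^2\omega^2}{3\omega\tau+2\tau+2\omega+1}$.

Their proof, the only one we know, follows the approach of [3, 7]. It factors the iteration matrix into block matrices and sets aside three exceptional eigenvalues. It then derives a quadratic equation for the other eigenvalues, applies a root criterion from Young's book [11], and checks four polynomial inequalities.

In this paper we work with the errors themselves. Both half-steps update $x$ by the same rule, so $x$ can be removed by one subtraction, with no division and hence no exceptional cases. What remains is a three-term recurrence along which an explicit sum of two squares is nonincreasing. This proves convergence under (a) and the condition

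(b\*) $\displaystyle \mu_{\max}<\frac{2\tau(1+\tau)(1+2\omega+2\omega^2)}{1+2\tau+2\tau\omega}$,

which is weaker than (b). Condition (c) is not needed. We also show that (a) and (b\*) are necessary for convergence from every initial guess.

The ideas behind the argument are classical. The recurrence has the form of the second-order Richardson, or heavy-ball, iteration [6, 9], and the link between such iterations and SOR goes back to Golub and Varga [6]. The energy identity is a scalar instance of the energy method for three-level difference schemes, see Samarskii [10]. We arrange it as in the Schur–Cohn reduction of a quadratic [5]. Our contribution is to bring the PAHSS-PTS methods into this form. No result from these works is assumed in the proofs.

Section 2 recalls the methods and gives their error equations. Section 3 contains the convergence proof and its converse. Section 4 compares the old and new conditions on a small example, and Section 5 concludes.

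## 2. The PAHSS-PTS methods

Throughout, $A$, $B$, $Q$, $\omega$ and $\tau$ are as in Section 1. Put

$$z=\begin{pmatrix}x\\y\end{pmatrix},\qquad b=\begin{pmatrix}f\\-g\end{pmatrix},\qquad \widehat A=\begin{pmatrix}A&B\\-B^\top&O\end{pmatrix},$$

so that (1.1) reads $\widehat Az=b$.

**The PAHSS-PTS methods** ([8]). Given $z^{(0)}\in R^{m+n}$, solve for $k=0,1,2,\dots$

$$\begin{aligned}
\begin{pmatrix}(1+\omega)A&O\\O&\tau Q\end{pmatrix}z^{(k+\frac12)}&=\begin{pmatrix}\omega A&-B\\B^\top&\tau Q\end{pmatrix}z^{(k)}+b,\\
\begin{pmatrix}(1+\omega)A&B\\O&(1+\tau)Q\end{pmatrix}z^{(k+1)}&=\begin{pmatrix}\omega A&O\\B^\top&(1+\tau)Q\end{pmatrix}z^{(k+\frac12)}+b.
\end{aligned}\tag{2.1}$$

In each line the two matrices differ by $\widehat A$, so both half-steps fix the solution $(x_*,y_*)$ of (1.1). The errors $x_j=x^{(j)}-x_*$ and $y_j=y^{(j)}-y_*$ therefore satisfy (2.1) with $b=0$. With

$$r=\frac{\omega}{1+\omega}\in(0,1),\qquad C=\frac{1}{1+\omega}A^{-1}B,$$

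the block rows give

$$x_{k+\frac12}=rx_k-Cy_k,\qquad x_{k+1}=rx_{k+\frac12}-Cy_{k+1}, \tag{2.2}$$

$$y_{k+1}-y_k=Q^{-1}B^\top\Big(\frac{x_k}{\tau}+\frac{x_{k+\frac12}}{1+\tau}\Big). \tag{2.3}$$

The iteration matrix $T(\omega,\tau)$ is the matrix of the map $(x_k,y_k)\mapsto(x_{k+1},y_{k+1})$.

The matrix $G$ is similar to the symmetric positive definite matrix $Q^{-1/2}B^\top A^{-1}BQ^{-1/2}$. Its eigenvalues are thus positive, and we fix a basis of $R^n$ consisting of eigenvectors of $G$.

## 3. Convergence analysis of the PAHSS-PTS methods

We begin with a standard fact about sequences and the elimination of $x$.

**Lemma 3.1.** *If $|q|<1$ and the vectors $a_k$ satisfy $a_{k+1}-qa_k\to0$, then $a_k\to0$.*

**Proof.** Given $\varepsilon>0$, choose $K$ with $\|a_{k+1}-qa_k\|\le\varepsilon$ for $k\ge K$. Then $\|a_{K+j}\|\le|q|^j\|a_K\|+\varepsilon/(1-|q|)$ for all $j\ge0$. □

**Lemma 3.2.** *Let $\eta_k$ be the coordinate of $y_k$ along a basis eigenvector of $G$ with eigenvalue $\mu$. Then*

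$$\eta_{k+1}-t\eta_k=-c\,(\eta_{k-1}-t\eta_k),\qquad k\ge1, \tag{3.1}$$

*where*

$$c=\frac{\omega(\tau\omega+\mu)}{\tau(1+\omega)^2},\qquad h=\frac{(1+2\omega)(1+2\tau)\mu}{\tau(1+\tau)(1+\omega)^2},\qquad t=1-\frac{h}{1+c}.$$

**Proof.** Composing the two rules in (2.2), in either order, gives

$$x_k-r^2x_{k-1}=-C(y_k+ry_{k-1}),\qquad x_{k+\frac12}-r^2x_{k-\frac12}=-(1+r)Cy_k. \tag{3.2}$$

Subtract from (2.3) $r^2$ times the same equation at step $k-1$. By (3.2),

$$(y_{k+1}-y_k)-r^2(y_k-y_{k-1})=-\frac{G}{1+\omega}\Big(\frac{y_k+ry_{k-1}}{\tau}+\frac{(1+r)y_k}{1+\tau}\Big).$$

Take coordinates and write $\eta_k+r\eta_{k-1}=(1+r)\eta_k-r(\eta_k-\eta_{k-1})$. We obtain

$$\eta_{k+1}-\eta_k=\underbrace{\Big(r^2+\frac{r\mu}{\tau(1+\omega)}\Big)}_{c}(\eta_k-\eta_{k-1})-\underbrace{\frac{(1+r)\mu}{1+\omega}\Big(\frac1\tau+\frac1{1+\tau}\Big)}_{h}\,\eta_k .$$

Since $1+c-h=(1+c)t$, this is (3.1). □

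Part (i) of the next theorem strengthens the convergence statement of [8, Theorem 3.1]. Part (ii) covers the clauses of that theorem about special eigenpairs, and is not used for (i).

**Theorem 3.1.** *Let $A$ and $Q$ be symmetric positive definite, let $B$ have full column rank, and let $\omega,\tau>0$.*

(i) *If* (a) *and* (b\*) *hold, the PAHSS-PTS iteration converges to the solution of* (1.1) *from every initial guess. In particular, it does so if* (a) *and* (b) *hold, with or without* (c).

(ii) *Let $\lambda$ be an eigenvalue of $T(\omega,\tau)$ with eigenvector $(u,v)\in\mathbb C^m\times\mathbb C^n$. If $u=0$, or $v=0$, or $\lambda=-\frac{\omega(1+\tau)}{3\omega\tau+2\tau+\omega+1}$, then $|\lambda|<1$, with no further condition on $\omega$ and $\tau$.*

**Proof.** (i) Fix a coordinate $\eta_k$ as in Lemma 3.2. Clearly $c>0$ and $t<1$. Moreover,

$$\begin{aligned}
1-c&=\frac{2\tau\omega+\tau-\omega\mu}{\tau(1+\omega)^2},\\
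(1+c)(1+t)=2(1+c)-h&=\frac{2\tau(1+\tau)(1+2\omega+2\omega^2)-(1+2\tau+2\tau\omega)\mu}{\tau(1+\tau)(1+\omega)^2}.
\end{aligned}\tag{3.3}$$

So (a) gives $0<c<1$, and (b\*) gives $|t|<1$.

Let $E_k=\eta_k^2-2t\eta_k\eta_{k-1}+\eta_{k-1}^2$ for $k\ge1$. Completing the square gives

$$E_k=(\eta_{k-1}-t\eta_k)^2+(1-t^2)\eta_k^2,\qquad E_{k+1}=(\eta_{k+1}-t\eta_k)^2+(1-t^2)\eta_k^2 .$$

Hence, by (3.1),

$$E_k-E_{k+1}=(1-c^2)(\eta_{k-1}-t\eta_k)^2. \tag{3.4}$$

The sequence $E_k$ is nonnegative and nonincreasing, so its differences tend to zero. Thus $\eta_{k-1}-t\eta_k\to0$. Then $\eta_{k+1}-t\eta_k\to0$ by (3.1), and $\eta_k\to0$ by Lemma 3.1. This holds for every coordinate, so $y_k\to0$. Now (3.2) gives $x_k-r^2x_{k-1}\to0$, and Lemma 3.1 gives $x_k\to0$.

Finally, the fraction in (b) is obtained from that in (b\*) by subtracting $\tau^2\omega^2$ from the numerator and adding $\tau\omega$ to the denominator. So (b) implies (b\*).

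(ii) The first identity in (3.2), with $k=1$ and $(x_0,y_0)=(u,v)$, reads $(\lambda-r^2)u=-(\lambda+r)Cv$. Since $C$ is injective, $u=0$ forces $\lambda=-r$, while $v=0$ forces $\lambda=r^2$. In the third case $|\lambda|<1$ because the denominator exceeds $\omega(1+\tau)$. □

This completes the proof of the theorem of Li and Ma. The same identities also give a converse.

**Theorem 3.2.** *Let $A,B,Q,\omega,\tau$ be as in Theorem 3.1. If* (a) *or* (b\*) *fails, there is an initial guess from which the iteration does not converge to the solution of* (1.1).

**Proof.** Let $e$ be a basis eigenvector of $G$ for $\mu=\mu_{\max}$. By (3.3), $c\ge1$ or $t\le-1$. Choose the initial errors $x_0=A^{-1}Be$ and $y_0=0$. Then (2.2) and (2.3) give $y_1=\big(\frac1\tau+\frac r{1+\tau}\big)\mu e$, so the coordinate along $e$ has $\eta_0=0$ and $\eta_1>0$.

The identity (3.4) holds for all $c$ and $t$. If $c\ge1$, it gives $E_k\ge E_1=\eta_1^2$ for all $k\ge1$. If $t\le-1$, then (3.1) gives $|\eta_{k+1}|\ge(1+c)|\eta_k|-c|\eta_{k-1}|$, so $|\eta_k|$ is nondecreasing by induction. In neither case does $\eta_k$ tend to zero. □

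**Remark 3.1.** In [8] the cases $u=0$ and $v=0$ are worded as convergence of the method. What is proved there is the bound on the individual eigenvalue, as in Theorem 3.1(ii), and this is the only possible reading. Indeed, if $m>n$, every nonzero $u\in\ker B^\top$ gives an eigenvector $(u,0)$ for all parameters, including those covered by Theorem 3.2.

**Remark 3.2.** The characteristic polynomial $\lambda^2-(1+c)t\lambda+c$ of (3.1) is the quadratic found in [8, Lemma 3.2], so (a) and (b\*) could also be derived along the lines of [8]. The stronger conditions (b) and (c) come from an arithmetic slip. In each of the last two inequalities of [8, (3.3)], the left side is smaller than the exact expression by $\tau\omega(\mu+\tau\omega)$. The slip does not affect their sufficiency.

## 4. Numerical results

The following example is computed by hand in exact arithmetic.

**Example 4.1.** Take $m=n=1$, $A=B=1$, $Q=1/\mu$, $\tau=1$ and $\omega=\frac12$. Then

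$$c=\frac{1+2\mu}{9},\qquad t=\frac{5(1-\mu)}{5+\mu}.$$

Conditions (a), (b) and (c) together require $\frac1{22}<\mu<\frac{13}{6}$. By Theorems 3.1 and 3.2, the exact range of convergence is $0<\mu<\frac52$. Table 1 lists four cases.

**Table 1.** The two sets of conditions in Example 4.1

| $\mu$ | $c$ | $t$ | (a), (b), (c) | (a), (b\*) |
|---|---|---|---|---|
| $1/25$ | $3/25$ | $20/21$ | (c) fails | hold |
| $1$ | $1/3$ | $0$ | hold | hold |
| $9/4$ | $11/18$ | $-25/29$ | (b) fails | hold |
| $5/2$ | $2/3$ | $-1$ | (b) fails | (b\*) fails |

At the endpoint $\mu=\frac52$, the initial error $(x_0,y_0)=(-2,5)$ gives $x_{1/2}=-4$ and $(x_1,y_1)=(2,-5)$. The error therefore changes sign at each step and does not decay.

## 5. Conclusions

For problem (1.1), with $Q$ symmetric positive definite and $\omega,\tau>0$, the convergence of the PAHSS-PTS methods follows from the recurrence (3.1) and the identity (3.4). The methods converge from every initial guess exactly when (a) and (b\*) hold, so convergence depends on $G$ only through its largest eigenvalue. We have not addressed the optimal choice of $\omega$, $\tau$ and $Q$.

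## References

[1] Z. Bai, G. H. Golub, *Accelerated Hermitian and skew-Hermitian splitting iteration methods for saddle-point problems*, IMA J. Numer. Anal., 2007, 27, 1–23.

[2] Z. Bai, G. H. Golub, J. Pan, *Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems*, Numer. Math., 2004, 98, 1–32.

[3] Z. Bai, B. N. Parlett, Z. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math., 2005, 102, 1–38.

[4] M. Benzi, G. H. Golub, J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 2005, 14, 1–137.

[5] A. Cohn, *Über die Anzahl der Wurzeln einer algebraischen Gleichung in einem Kreise*, Math. Z., 1922, 14, 110–148.

[6] G. H. Golub, R. S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II*, Numer. Math., 1961, 3, 147–168.

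[7] G. H. Golub, X. Wu, J. Yuan, *SOR-like methods for augmented systems*, BIT Numer. Math., 2001, 41(1), 71–85.

[8] J. Li, C. Ma, *PAHSS-PTS alternating splitting iterative methods for nonsingular saddle point problems*, J. Appl. Anal. Comput., 2019, 9(3), 829–839.

[9] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys., 1964, 4(5), 1–17.

[10] A. A. Samarskii, *The stability of triple-layer difference schemes*, Dokl. Akad. Nauk SSSR, 1970, 192(5), 998–1001.

[11] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
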